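# (7/8 − ε)-approximation for Asymmetric Maximum TSP with Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** For every fixed ε > 0 we give a deterministic polynomial-time (7/8 − ε)-approximation algorithm for the maximum traveling salesman problem in directed graphs with nonnegative weights satisfying the triangle inequality. This improves the ratio 35/44 of Kowalik and Mucha (Algorithmica 59, 240–255, 2011).

**Keywords** Maximum traveling salesman problem · Asymmetric weights · Triangle inequality · Approximation algorithm · Path coloring

## 1 Introduction

In the maximum traveling salesman problem (max-TSP) we look for a heaviest Hamiltonian cycle in a complete graph with nonnegative edge weights. We study *semimetric max-TSP*, in which the graph is directed and the weights satisfy $w(u,v)\le w(u,z)+w(z,v)$.

Kostochka and Serdyukov [14] obtained the ratio $\frac34$ for this problem by patching a heaviest cycle cover. It was raised to $\frac{10}{13}$ by Kaplan, Lewenstein, Shafrir and Sviridenko [12], to $\frac{27}{35}$ by Chen and Nagoya [7], and to $\frac{31}{40}$ by Bläser, Ram and Sviridenko [5]. Kowalik and Mucha [15] reached $\frac{35}{44}\approx0.795$, the best published ratio we know of. For symmetric metric weights the ratio $\frac78$ is known [11, 16]. For asymmetric weights without the triangle inequality there are ratios $\frac23$ [12, 20] and $\frac7{10}$ [19], and $\frac34$ when all weights are zero or one [4, 18].

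We prove that semimetric max-TSP has a deterministic $(\frac78-\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$. The exponent of its running time depends on $\varepsilon$, and we do not optimize it.

The algorithm rounds a fractional tour $x$ on $n$ vertices to a set of disjoint paths. We show that, under the triangle inequality, two properties of these paths suffice:

* they have about $\frac34n$ edges in total;
* in each of a constant number of edge classes, they use at most about $\frac78$ of what $x$ uses.

No lower bound is needed for any single class. This allows us to adapt the approach of Bläser [4] and Paluch [18] for weights zero and one, which builds a multigraph of degree three and splits it into two sets of paths. From [18] we take the combination of a matching with a cycle cover containing half-edges, and the idea of removing a harmful 2-cycle by reversing one of its edges. With general weights a reversal may be costly. We therefore add further reversals that partly cancel the necessary ones, so that the remaining distortion fits between $\frac34$ and $\frac78$.

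**Overview of the Paper** Section 2 collects versions of known tools. In Sect. 3 we prove a path coloring theorem that splits every edge class almost evenly. In Sect. 4 we construct the multigraph to be colored. In Sect. 5 we join the resulting paths into a Hamiltonian cycle and prove the main result, Theorem 5.3.

## 2 Preliminaries

Let $V$ be the vertex set, $n=|V|$, and let $E$ be the set of ordered pairs of distinct vertices. We put $w(v,v)=0$ and write OPT for the maximum weight of a Hamiltonian cycle. A *path set* is the edge set of a family of vertex-disjoint directed paths. For a function $f$ and a set $S$, we write $f(S)$ for the sum of $f$ over $S$. The words "we can find" always refer to a deterministic polynomial-time algorithm.

Until Sect. 5, two positive integers $r$ and $K$ are fixed, $\delta=1/K$, and $n$ is sufficiently large in terms of both. We write $A\lesssim B$ if $A\le B+O(\delta n)$, where the hidden constant may depend on $r$ **but not on $K$**. We write $A\approx B$ if $A\lesssim B\lesssim A$. An error $O(\sqrt n)$ is absorbed by this notation even if its constant depends on $K$.

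### 2.1 Patching Cycles

The next lemma is in the spirit of [14]. Its symmetric counterpart appears in Shenmaier [21].

**Lemma 2.1** *Let $\mathcal C$ be a cycle cover with at least two cycles, loops allowed. We can merge two of its cycles while losing weight at most $w(\mathcal C)/n$.*

*Proof* Let $Z$ be a cycle of least mean edge weight, and let $(u,v)$ be an edge of another cycle. For any edge $(p,z)$ of $Z$, replacing $(p,z),(u,v)$ by $(p,v),(u,z)$ merges the two cycles. Averaged over the edges of $Z$, the added weight is
$$\frac1{|Z|}\sum_{z\in V(Z)}\bigl(w(u,z)+w(z,v)\bigr)\ge w(u,v).$$
Hence some choice loses at most $w(Z)/|Z|\le w(\mathcal C)/n$. □

### 2.2 Rounding with a Constant Number of Counts

We round fractional matchings by merging integral ones along short alternating paths, as in [2, 6].

**Lemma 2.2** *Let $H$ be an undirected multigraph on at most $3n$ vertices, with edge values $y\ge0$. Suppose that the values sum to at most $1$ at every vertex, and to at most $(|U|-1)/2$ inside every odd set $U$ of at most $K$ vertices. Given a constant number of functions $f_1,\dots,f_s:E(H)\to[-1,1]$, we can find a matching $M$ with $f_j(M)\approx\sum_e y_ef_j(e)$ for all $j$.*

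*Proof* The vector $(1-\delta)y$ satisfies all odd-set constraints, so it lies in the matching polytope [8]. The scaling changes each of the $s$ sums by $O(\delta n)$. Write this vector as a convex combination of matchings [10]. By Carathéodory's theorem, we can pass to a combination of at most $s+1$ of them with the same $s$ sums.

We merge two matchings $M_1,M_2$ with positive coefficients $\lambda_1,\lambda_2$ as follows. Delete $O(\sqrt n)$ of their edges so that every component of $M_1\triangle M_2$ has at most $\sqrt n$ edges. Give each component a variable in $[0,1]$ that interpolates between its $M_2$-edges and its $M_1$-edges, initially equal to $\lambda_1/(\lambda_1+\lambda_2)$. Move to an extreme point among the assignments with the same $s$ sums. At most $s$ variables remain fractional, and we round them arbitrarily. Together with the common edges this gives a matching, which gets coefficient $\lambda_1+\lambda_2$. Each of the at most $s$ merges changes each sum by $O(s\sqrt n)$. □

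Consider independent random variables, each with a constant number of possible values. A *local sum* is a sum of $O(n)$ bounded, efficiently computable terms, where each term depends on $O(1)$ variables and each variable affects $O(1)$ terms. These constants may depend on $r$ and $K$.

**Lemma 2.3** *Given a constant number of local sums $X_j$, we can find an outcome with $X_j\approx\mathbb E X_j$ for all $j$.*

*Proof* Each term is independent of all but $O(1)$ others, so $\sum_j(X_j-\mathbb EX_j)^2$ has expectation $O(n)$. Its conditional expectations can be computed by expanding the squares. Fix the variables one at a time without increasing the conditional expectation. □

### 2.3 The Partition of Frieze and Kannan

For a $V\times V$ matrix $d$, let $\|d\|$ be its Frobenius norm and $d(X,Y)$ the sum of its entries over $X\times Y$. Given a partition $V_1,\dots,V_\ell$ of $V$, let $\bar d$ be obtained by averaging $d$ over each block $V_i\times V_j$. We use the weak regularity lemma [9] in the following form.

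**Lemma 2.4** *Fix $\eta>0$. If $\|d\|\le2n$, we can find a partition into $\ell\le2^{O(1/\eta^2)}$ parts such that $|d(X,Y)-\bar d(X,Y)|\le\eta n^2$ for all $X,Y\subseteq V$.*

*Proof* The deterministic algorithm of Alon and Naor [1] finds $X,Y$ for which $|(d-\bar d)(X,Y)|$ is at least $\gamma$ times its maximum, where $\gamma>0$ is an absolute constant. Start with one part. While the value found exceeds $\gamma\eta n^2$, refine the partition by $X$ and $Y$. The new averaged matrix $\bar d'$ satisfies $\bar d'(X,Y)=d(X,Y)$, so
$$\|\bar d'\|^2-\|\bar d\|^2=\|\bar d'-\bar d\|^2\ge\gamma^2\eta^2n^2.$$
Since $\|\bar d'\|\le\|d\|$, there are $O(1/\eta^2)$ refinements. □

## 3 Balanced Path Coloring

Consider a loopless directed multigraph in which each vertex is designated a *fork* or a *join*. A fork has indegree at most 1 and outdegree at most 2. A join has indegree at most 2 and outdegree at most 1. We call the multigraph *admissible* if no 2-cycle contains both a fork and a join.

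The path coloring lemma of Kosaraju, Park and Stein [13] (see also [3, 17]) splits a graph with these degree bounds and no 2-cycles into two path sets. We need a path set that contains about half of each of $r$ given edge classes. We will obtain it from a random coloring that is local and symmetric in the two colors. Throughout this section, $D$ is admissible and has at most $n$ vertices.

### 3.1 The Initial Coloring

The *stem* of a fork is its incoming edge, and the stem of a join is its outgoing edge, when these exist. The other edges at a vertex are its *branches*. A directed cycle uses the stem of each of its vertices.

An edge from a join to a fork is *free*. These are exactly the edges that are stems at both ends. The endpoints of free edges are *hubs*, and all other vertices are *plain*.

Let $p$ be a plain vertex with a stem. Ignoring directions, walk from $p$ along its stem. On reaching a hub, necessarily by a branch, leave by the other branch if there is one. Stop at the first plain vertex $q$ reached, if any.

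* If we reach $q$ by a branch of $q$, put $\tau(p)=q$.
* If we reach $q$ by its stem, call the walk a *clean chain*.

Thus $\tau$ is a partial function, so its cycles are disjoint. It is undefined at both ends of a clean chain.

Split every non-free edge into a tail half and a head half. Define a graph $L$ on these halves by linking

1. the two halves of each edge;
2. the two branch halves at each vertex with two branches;
3. the stem halves at $p$ and $\tau(p)$, for one chosen $p$ on each cycle of $\tau$ of length at least 2.

Links of the first kind form a matching, and so do all the remaining links. Hence $L$ consists of paths and even cycles. Every clean chain is a component of $L$.

Delete $O(\delta n)$ non-free edges from $D$, and their halves from $L$, so that each component of $L$ involves at most $K$ edges. We keep the names $D$ and $L$, and do not redefine $\tau$.

Give each component of $L$, independently and uniformly, one of its two proper labelings by 0 and 1. The *color* of a non-free edge is the label of its head half. Two branches at the same vertex then have different colors.

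### 3.2 Removing Traps

For $i\in\{0,1\}$, let $D_i$ consist of the edges of color $i$ and all free edges. Its indegrees and outdegrees are at most 1, so its components, called *strands*, are directed paths and cycles. Let $\Gamma$ be the bipartite multigraph whose nodes are the strands of $D_0$ and $D_1$, in which each free edge joins the two strands containing it.

Coloring a free edge removes it from one of its two strands, and we want every cycle to lose an edge. The obstacle is a *trap*: a component of $\Gamma$ that is a tree, possibly a single node, and all of whose nodes are cycles.

We identify a trap $Q$ with the union of its cycles. At a hub of $Q$, the stem and two branches belong to $Q$. A plain vertex of $Q$ lies on exactly one cycle of $Q$, which uses its stem and a branch of the same color. Different traps are vertex-disjoint.

It follows that the non-free edges of $Q$, with directions ignored, form disjoint cycles. We call them *rings*. The plain vertices cut the rings into *segments*.

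**Lemma 3.1** *Every ring of a trap $Q$ has at least two plain vertices. If a segment passes through a hub, then its endpoints lie on different cycles of $Q$.*

*Proof* When a ring passes through a hub, it moves between the two cycles that share the stem of this hub. Thus it crosses an edge of the tree.

Suppose that a ring has no plain vertex, or that a segment violates the second claim. Traversing this ring or segment gives a closed walk of positive length in the tree. The subtree visited has a leaf $Z$ other than the starting node. The walk enters and leaves $Z$ by the same free edge $e$. Every vertex passed is a hub, so in between we traverse just one edge of $Z$, and it joins the two endpoints of $e$. Hence $Z$ is a 2-cycle containing a free edge, contrary to admissibility.

Finally, a segment without hubs is a single edge, and $D$ has no loops. So every segment has distinct endpoints. □

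**Lemma 3.2** *Every trap has a segment that is a clean chain.*

*Proof* Take a ring with $k\ge2$ plain vertices. At each of them, exactly one of the two ring edges is the stem. If no segment has stems at both ends, then each of the $k$ segments has a stem at exactly one end. The plain vertices of the ring therefore form a cycle of $\tau$.

Labels alternate along the segment from $p$ to $\tau(p)$, which has an even number of halves. So the stem half at $p$ and the last half of the segment have different labels. The last edge of the segment has the same color as the stem of $\tau(p)$. One of these two edges enters $\tau(p)$ and the other leaves it, so their halves at $\tau(p)$ also have different labels.

Consequently the stem halves at $p$ and $\tau(p)$ have equal labels, for every $p$ on this cycle of $\tau$. This contradicts its link of the third kind. □

Put $R=K^2$. A cycle is *short* if it has at most $R$ edges. A component of $\Gamma$ is *small* if it has at most $R$ nodes and all of them are short cycles. In every small trap choose one segment that is a clean chain, and swap the two colors on all chosen chains simultaneously. Each chain is a component of $L$, so branches at a vertex still have different colors.

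**Lemma 3.3** *After the swaps there is no small trap.*

*Proof* Suppose that $Q'$ is one. If none of its edges was recolored, it was a small trap before the swaps, and then it would contain a chosen chain. So $Q'$ contains an edge of a chain $W$ chosen in an old trap $Q$. Let $p,q$ be the endpoints of $W$. Within $Q$, only $W$ was recolored.

Consider a vertex of $Q$ other than $p$ and $q$. If $Q'$ contains one edge of $Q$ at this vertex, then it contains all of them. For a hub this holds in every trap. For a plain vertex it holds because the two edges still have the same color. In particular, $W\subseteq Q'$.

The chain $W$ passes through a hub, since otherwise it would be a free edge. By Lemma 3.1, the cycle of $Q$ through $p$ avoids $q$. Following this cycle from the stem of $p$, we see that all its edges belong to $Q'$. But its two edges at the plain vertex $p$ now have different colors, which is impossible in a trap. □

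### 3.3 Coloring the Free Edges

**Theorem 3.4** *Let $D$ be an admissible multigraph on at most $n$ vertices, whose edges are partitioned into classes $F_1,\dots,F_r$. We can find a path set $P\subseteq D$ with $|P\cap F_j|\approx\frac12|F_j|$ for all $j$.*

*Proof* Perform the deletions, the random coloring and the swaps described above, and let $\Gamma$ refer to the resulting coloring. Mark each free edge independently with probability $\delta$. A strand is a *root* if it is not a short cycle or if it contains a marked edge. Strands now *claim* incident edges of $\Gamma$.

* A small component is not a tree, by Lemma 3.3. So its nodes can claim distinct incident edges, and we let them do so.
* In every other component, each non-root within distance $R$ of a root claims an edge leading to a node closer to the set of roots.

No edge is claimed twice. An edge claimed by a strand of $D_i$ gets color $1-i$. Each unclaimed free edge is colored by an independent fair coin. All choices of chains and claims are made by a fixed order on edges and edge sets, without reference to the names of the colors.

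Complementing all initial labels and all coins complements the final coloring. Hence every undeleted edge gets color 1 with probability exactly $\frac12$.

A monochromatic cycle is a strand that claimed nothing. There are $O(n/R)$ such cycles that are not short, and in expectation $O(\delta n)$ that contain a marked edge. Any other one lies in a component that is not small and has no root within distance $R$. Its ball of radius $R$ in $\Gamma$ then has more than $R$ nodes, since otherwise the ball would be the whole component and this component would be small. So the ball has at least $R$ edges, none of them marked. Given $\Gamma$, this has probability at most $(1-\delta)^R\le\delta$. The expected number of short monochromatic cycles is therefore $O(\delta n)$.

The final color of an edge depends only on initial colors, marks and coins within distance $O(R^2)$ in $D$. Degrees are at most 3, and each random labeling concerns at most $K$ edges. So the number of edges of color 1 in each class and the number of short monochromatic cycles are local sums. Apply Lemma 2.3 to them. Then take the edges of color 1 and delete one edge from each of their $O(\delta n)$ cycles. □

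## 4 Reversing Edges and Rounding Fractional Tours

A *fractional tour* is a vector $x\in\mathbb R_{\ge0}^E$ such that

* the total value entering each vertex and the total value leaving it are both 1;
* for each $W\subseteq V$ with $|W|\le2K$, the restriction of $x$ to the edges inside $W$ is a convex combination of path sets.

For $n>2K$, every Hamiltonian cycle is a fractional tour. With variables for the coefficients of the convex combinations, these conditions form a linear program of polynomial size. They imply $x_{uv}+x_{vu}\le1$.

Fix a fractional tour $x$ and a partition of $E$ into classes $E_1,\dots,E_r$. Our goal is an admissible multigraph with about $\frac32n$ edges, of which at most about $\frac74x(E_j)$ lie in $E_j$. Put
$$m_{uv}=\min\{x_{uv},x_{vu}\},\qquad t_{uv}=\sum_{z\ne u,v}m_{uz}.$$

### 4.1 The Matching

On each pair $\{u,v\}$ place three parallel edges, called *options*, with the following values $y$:

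* the directed option $(u,v)$, of value $(x_{uv}-m_{uv})/2$;
* the directed option $(v,u)$, of value $(x_{vu}-m_{uv})/2$;
* a *neutral* option, of value $m_{uv}$.

Their total is $(x_{uv}+x_{vu})/2$, so $y$ satisfies the assumptions of Lemma 2.2.

Let $M$ be a matching of options. The two endpoints of an option in $M$ are *partners*. For a covered vertex $u$, put $\sigma_u=1$ if its option is directed into $u$, $\sigma_u=-1$ if it is directed out of $u$, and $\sigma_u=0$ if it is neutral.

We now define a *load* $h_e(M)$ for every $e=(u,v)\in E$. Summed over a class, the loads will bound the use of that class. Write $a=x_{uv}$, $b=x_{vu}$, $m=m_{uv}$, and let
$$
\bigl(\varphi_e(1),\varphi_e(0),\varphi_e(-1)\bigr)=
\begin{cases}
(\frac12,\,0,\,-\frac18)&\text{if }a>b>\frac13,\\[2pt]
(\frac12,\,\frac18,\,-\frac14)&\text{otherwise.}
\end{cases}
$$
If $u,v$ are not partners, put
$$h_e(M)=a+m\,\varphi_e(\sigma_u)+m\,\varphi_e(-\sigma_v),\tag{1}$$
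omitting the term of any uncovered vertex. If they are partners, put
$$h_e(M)=2a+(1-a-b)\,o_e+k_e\bigl(\min\{b,t_{uv}\}+\min\{b,t_{vu}\}\bigr).\tag{2}$$
Here $(o_e,k_e)$ is $(1,\frac12)$, $(\frac12,\frac18)$ or $(0,0)$ according as $M$ contains the option $(u,v)$, the neutral option or the option $(v,u)$. All loads are nonnegative.

**Lemma 4.1** *We can find a matching $M$ of options that covers all but $O(\delta n)$ vertices and satisfies $\sum_{e\in E_j}h_e(M)\lesssim\frac74x(E_j)$ for all $j$.*

*Proof* Each load has the form $h_e(M)=a+\sum_{f\in M}g_e(f)$. An option on $\{u,v\}$ contributes (2) minus $a$, and any other option at $u$ or $v$ contributes its term in (1). Since $\sum_vm_{uv}\le1$, for each $f$ the sum $\sum_e|g_e(f)|$ is bounded by an absolute constant.

Apply Lemma 2.2 to the constant function 1 and to the suitably scaled functions $\sum_{e\in E_j}g_e$. It remains to show that
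$$a+\sum_fy_f\,g_e(f)\le\tfrac74a\qquad\text{for every }e.\tag{3}$$

The options on $\{u,v\}$ have total value $(a+b)/2$. Weighted by $o_e$ they sum to $a/2$, and weighted by $k_e$ to $(2a-m)/8$. The other options at $u$ that give $\sigma_u=1,0,-1$ have total values
$$\frac{1-b-t}2,\qquad t,\qquad\frac{1-a-t}2,$$
respectively, where $t=t_{uv}$. The same holds at $v$ for $-\sigma_v=1,0,-1$, with $t=t_{vu}$. So the left side of (3) equals $\frac32a+\frac18\bigl(X(t_{uv})+X(t_{vu})\bigr)$, where
$$X(t)=4m\bigl[\varphi_e(1)(1-b-t)+2\varphi_e(0)\,t+\varphi_e(-1)(1-a-t)\bigr]+(2a-m)\min\{b,t\}.$$
We check that $X(t)\le a$ for all $t\ge0$.

*Case 1.* $a\le b$. Then $m=a$ and
$$X(t)\le a(1+a-2b)+ab=a(1+a-b)\le a.$$

*Case 2.* $a>b$ and $b\le\frac13$. Then $m=b$ and
$$X(t)\le b(1+a-2b)+(2a-b)b=b+3b(a-b)\le a.$$

*Case 3.* $a>b>\frac13$. Then $m=b$ and $(2a-b)\min\{b,t\}\le bt+2b(a-b)$. Therefore
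$$X(t)\le b\left(\tfrac32-2b+\tfrac a2-\tfrac32t\right)+bt+2b(a-b)\le\tfrac32b(1-b)+\tfrac52b(a-b).$$
This gives
$$2\bigl(a-X(t)\bigr)\ge b(3b-1)-(a-b)(5b-2).$$
From $a+b\le1$ we get $0<a-b\le1-2b<b$ and $5b-2\le3b-1$. Since $3b-1>0$, the right side is nonnegative. □

### 4.2 The Cycle Cover with Half-edges

Fix $M$ from Lemma 4.1. Let $V'$ be the set of covered vertices, $\bar u$ the partner of $u$, and $E'$ the set of edges between vertices of $V'$ that are not partners.

The following graph $H$ is a form of the half-edge gadget of [18, 20]. It has three nodes $u^+,u^-,u^0$ for each $u\in V'$, and these edges:

| Edge | Value |
|---|---|
| $u^+v^-$, for $(u,v)\in E'$ | $x_{uv}$ |
| $u^+u^0$ | $x_{u\bar u}$ |
| $u^-u^0$ | $x_{\bar uu}$ |
| $u^0\bar u^0$ | $1-x_{u\bar u}-x_{\bar uu}$ |

The values sum to at most 1 at each node, and the total shortfall over all nodes is $O(\delta n)$.

The small odd-set constraints also hold. Given at most $K$ nodes, let $W$ consist of their underlying vertices and the partners of these, so $|W|\le2K$. The values between nodes of $W$ are an affine function of the restriction of $x$ to $W$, and this function maps path sets to matchings. Thus Lemma 2.2 applies to $H$.

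We next specify the counts to be preserved. The *profile* of $u\in V'$ consists of $\sigma_u$, the classes of $(u,\bar u)$ and $(\bar u,u)$, and the truth values of $t_{u\bar u}\le x_{\bar uu}$ and $t_{u\bar u}\le x_{u\bar u}$.

Partition the edges $(u,v)\in E'$ into *cells* according to the profiles of $u$ and $v$, the classes of $(u,v)$ and $(v,u)$, and the sign of $x_{uv}-x_{vu}$. The numbers of profiles and cells are bounded in terms of $r$. Reversing all edges of a cell $F$ gives a cell $F^*$.

Use Lemma 2.2 to find a matching $N$ in $H$ that approximately preserves

* the total number of edges;
* the number of edges corresponding to each cell;
* for each profile and each of the last three rows of the table, the number of edges of that row with $u$ of that profile.

Let $C=\{(u,v):u^+v^-\in N\}$. A pair of partners is *regular* if $N$ covers all six of its nodes. All but $O(\delta n)$ pairs are regular, and they are of two kinds.

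* In a *single* pair, $u^0\bar u^0\in N$. Each of its vertices has one incoming and one outgoing edge in $C$.
* In a *double* pair, $u^0\bar u^0\notin N$. Each of its vertices $u$ has exactly one edge in $C$. This edge enters $u$ if $u^+u^0\in N$, and leaves $u$ if $u^-u^0\in N$.

For a cell $F$, put $\mu_F=\min\{|C\cap F|,|C\cap F^*|\}$. The sign of $x_{uv}-x_{vu}$ is constant on $F$, so
$$\mu_F\approx\min\{x(F),x(F^*)\}=m(F).\tag{4}$$
At most $\mu_F$ edges of $C\cap F$ lie on 2-cycles of $C$. Declare exactly $\mu_F$ edges of $C\cap F$ *eligible*, including all those on 2-cycles.

### 4.3 The Reversals

**Algorithm 1** BUILDING THE MULTIGRAPH $D$

1. Orient each neutral option of $M$ by a fair coin. Call the tails of the edges of $M$ *senders* and their heads *receivers*.
2. Start with $D=C$. Consider each eligible edge $(u,v)$ from a sender to a receiver. If it lies on a 2-cycle of $C$, reverse it. Otherwise reverse it with probability $(|\sigma_u|+|\sigma_v|)/4$.
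3. For each single pair, add its oriented edge of $M$.
4. For each vertex $u$ of a double pair, add a *companion* edge. This is $(u,\bar u)$ if the edge of $C$ at $u$ enters $u$ after Step 2, and $(\bar u,u)$ otherwise.
5. Delete all vertices outside regular pairs.

All coins are independent. Edges of $D$ are counted with multiplicity.

**Lemma 4.2** *For every outcome, $D$ is admissible and $|D|\gtrsim\frac32n$.*

*Proof* Before Step 5, each vertex of a regular pair has degree 3. It also has both an incoming and an outgoing edge. In a double pair, its companion ensures this. In a single pair, a sender has an outgoing edge of $M$, and its incoming edge of $C$ is never reversed. Receivers are symmetric.

Designate these vertices forks or joins according to their degrees before Step 5. That step removes $O(\delta n)$ edges, which proves the size bound.

A 2-cycle between partners consists of two companions. Either both leave the vertices they were added for, or both enter them. So the two partners are both joins or both forks.

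Any other 2-cycle of $D$ comes from a 2-cycle of $C$, whose vertices belong to single pairs. If one vertex were a sender and the other a receiver, exactly one of the two edges would have been reversed. Hence both are senders, and so forks, or both are receivers, and so joins. □

**Lemma 4.3** *For every $j$ we have $\mathbb E|D\cap E_j|\lesssim\sum_{e\in E_j}h_e(M)$.*

*Proof* It suffices to count edges before Step 5.

*Edges between non-partners.* Let $F\subseteq E_j$ be a cell whose edges $(u,v)$ have $\sigma_u=\sigma$ and $\sigma_v=\sigma'$. Put $\kappa=(|\sigma|+|\sigma'|)/4$. Both $F$ and $F^*$ contain $\mu_F$ eligible edges, and the same number $q$ of these lie on 2-cycles of $C$.

An edge of $F$ goes from a sender to a receiver with probability $(1-\sigma)(1+\sigma')/4$. For an edge of $F^*$ the probability is $(1+\sigma)(1-\sigma')/4$. So the expected number of edges in $F$ after Step 2 is
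$$|C\cap F|+\frac{\sigma-\sigma'}2\bigl(q+\kappa(\mu_F-q)\bigr)\le|C\cap F|+\gamma\mu_F,$$
where $0\le q\le\mu_F$ allows us to take

| $\sigma-\sigma'$ | $2$ | $1$ | $0$ | $-1$ | $-2$ |
|---|---|---|---|---|---|
| $\gamma$ | $1$ | $\frac12$ | $0$ | $-\frac18$ | $-\frac12$ |

Both versions of $\varphi_e$ satisfy $\gamma\le\varphi_e(\sigma)+\varphi_e(-\sigma')$. Using $|C\cap F|\approx x(F)$, (4) and (1), we conclude that the expected number is $\lesssim\sum_{e\in F}h_e(M)$.

*Edges between partners.* Let $U$ be the set of vertices with one fixed profile for which $(u,\bar u)\in E_j$. In the following sums over $u\in U$, write $e=(u,\bar u)$, $a=x_{u\bar u}$ and $b=x_{\bar uu}$. The numbers $o_e$ and $k_e$ are constant on $U$.

The expected number of these edges $e$ added in Step 3 is $\lesssim\sum(1-a-b)\,o_e$.

The companion of $u$ can equal $e$ in two ways. The first requires $u^+u^0\in N$, which holds for $\approx\sum a$ vertices of $U$. The second requires that $u^-u^0\in N$ and that the edge of $C$ leaving $u$ is eligible and gets reversed.

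The number of $u\in U$ with $u^-u^0\in N$ is $\approx\sum b$. The edges of $E'$ with tails in $U$ form a union of cells, so by (4) the number of $u\in U$ with an eligible outgoing edge is $\lesssim\sum t_{u\bar u}$. The profile determines which of $b$ and $t_{u\bar u}$ is smaller. Hence the number of vertices satisfying both conditions is $\lesssim\sum\min\{b,t_{u\bar u}\}$.

Such a vertex has no incoming edge in $C$, so its outgoing edge is not on a 2-cycle. This edge is reversed with probability at most $\frac12$ if $\sigma_u=-1$, at most $\frac12\cdot\frac14$ if $\sigma_u=0$, and never if $\sigma_u=1$. In each case the bound is $k_e$. So the expected number of $u\in U$ whose companion is $e$ is
$$\lesssim\sum\bigl(a+k_e\min\{b,t_{u\bar u}\}\bigr).$$

The companion of the head $v=\bar u$ is treated symmetrically, grouping by the profile of $v$. It equals $e$ only if $v^-v^0\in N$, or if $v^+v^0\in N$ and the edge of $C$ entering $v$ is reversed. These two edges of $H$ have values $a$ and $b$, so we get the terms $a+k_e\min\{b,t_{vu}\}$.

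Summed over all profiles, the three contributions give the loads (2). □

**Theorem 4.4** *Given a fractional tour $x$ and a partition $E_1,\dots,E_r$ of $E$, we can find a path set $P$ such that*
$$|P|\gtrsim\tfrac34n\qquad\text{and}\qquad|P\cap E_j|\lesssim\tfrac78x(E_j)\quad\text{for all }j.$$

*Proof* Once $M$, $N$ and the eligible edges are fixed, the numbers $|D\cap E_j|$ are local sums of the coins of Algorithm 1. By Lemma 2.3 and Lemmas 4.1–4.3, we can find an admissible $D$ with $|D|\gtrsim\frac32n$ and $|D\cap E_j|\lesssim\frac74x(E_j)$ for all $j$. Apply Theorem 3.4. □

## 5 Joining Path Ends and (7/8 − ε)-approximation

It remains to gain weight from the edges that join the paths. Such gains also underlie the random joining of Hassin and Rubinstein [11] and the loose ends of Kowalik and Mucha [15]. Here we show that only half of the ends need to be spread evenly over $V$, while the other half may lie anywhere. In this section the constants in $O(\cdot)$ are absolute.

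### 5.1 Deficits

Assume that $w$ is not identically zero, and scale it so that $\sum_{u,v}w(u,v)=n^2$. For all $u,v\in V$, including $u=v$, put
$$\alpha(u)=\frac1n\sum_zw(u,z),\qquad\beta(v)=\frac1n\sum_zw(z,v),\qquad d(u,v)=\alpha(u)+\beta(v)-w(u,v).$$
We call $d(u,v)$ the *deficit* of $(u,v)$.

**Lemma 5.1** (i) *Every row and column of $d$ sums to $n$, and $w(\mathcal C)=2n-d(\mathcal C)$ for every cycle cover $\mathcal C$.* (ii) *$d\ge0$ and $\|d\|\le2n$.* (iii) $\mathrm{OPT}\ge n$.

*Proof* Part (i) follows from $\alpha(V)=\beta(V)=n$.

Averaging $w(u,v)\le w(u,z)+w(z,v)$ over $z$ gives $d\ge0$. In the same way we get $\alpha(u)\le w(u,v)+\alpha(v)$ and $\beta(v)\le\beta(u)+w(u,v)$. So $d(u,v)$ is at most $\alpha(v)+\beta(v)$ and at most $\alpha(u)+\beta(u)$. Multiplying these two bounds and summing over $u,v$ yields $\|d\|^2\le(2n)^2$.

Finally, a uniformly random Hamiltonian cycle has expected weight $n^2/(n-1)$. □

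### 5.2 Joining the Paths

Fix $0<\eta<\frac1{10}$, and let $V_1,\dots,V_\ell$ be the partition given by Lemma 2.4 for the deficit matrix $d$.

**Lemma 5.2** *Let $n$ be sufficiently large in terms of $\eta$, and let $P$ be a path set with $(\frac34-2\eta)n\le|P|\le\frac34n$. Suppose that for each $i$ at most $\frac78|V_i|+\eta n/\ell$ edges of $P$ have their tail in $V_i$, and that the same holds for heads. Then we can find a Hamiltonian cycle of weight at least*
$$\tfrac74n-d(P)-O(\sqrt\eta\,n).$$

*Proof* Counting isolated vertices as paths, $P$ has $k=n-|P|$ paths, and $\frac14n\le k\le(\frac14+2\eta)n$. Let $A$ be the set of their last vertices and $B$ the set of their first vertices. Each of these sets has at least $\frac18|V_i|-\eta n/\ell$ vertices in $V_i$.

Take $\min\{|A\cap V_i|,\lfloor|V_i|/8\rfloor\}$ vertices from each $A\cap V_i$, and add arbitrary vertices of $A$ to obtain a set $A_0$ of size $\lfloor k/2\rfloor$. Then
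$$\sum_i\Bigl||A_0\cap V_i|-\tfrac18|V_i|\Bigr|=O(\eta n).$$
Choose $B_0\subseteq B$ of size $\lceil k/2\rceil$ in the same way.

Define $g(v)=|A_0\cap V_i|/|V_i|-\frac18$ for $v\in V_i$. Then $\|g\|_2^2\le\|g\|_1=O(\eta n)$. For every $Y\subseteq V$,
$$\bigl|\bar d(A_0,Y)-\tfrac18\bar d(V,Y)\bigr|=|g^{\mathsf T}\bar d\,\mathbf 1_Y|\le\|g\|_2\,\|\bar d\|\sqrt n=O(\sqrt\eta\,n^2).$$
We have $d(V,Y)=n|Y|$ and $|A_0|\ge n/8-1$. Together with Lemma 2.4, this gives the first of the following bounds, and the second is symmetric:
$$d(A_0,Y)\le|A_0||Y|+O(\sqrt\eta\,n^2),\qquad d(Y,B_0)\le|Y||B_0|+O(\sqrt\eta\,n^2).\tag{5}$$

Add edges according to two independent uniformly random bijections, one from $A_0$ to $B\setminus B_0$ and one from $A\setminus A_0$ to $B_0$. This completes $P$ to a cycle cover, possibly with loops. By (5), the expected deficit of the new edges is
$$\frac{d(A_0,B\setminus B_0)}{|A_0|}+\frac{d(A\setminus A_0,B_0)}{|B_0|}\le k+O(\sqrt\eta\,n).$$

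To make this deterministic and obtain few cycles, choose the new edges one at a time. Let $j_1,j_2$ be the numbers of edges still missing from the two bijections, let $c$ be the number of cycles closed so far, and let $H_j$ be the $j$-th harmonic number. Take as a potential the conditional expectation of the total deficit of the new edges, plus $2(c+H_{j_1}+H_{j_2})$.

When a vertex has $j$ possible successors, at most one of them closes a cycle. Since $H_j-H_{j-1}=1/j$, some choice does not increase the potential. The potential is easy to compute, so we can find a completion for which
$$d(\text{new edges})+2c\le k+O(\sqrt\eta\,n)+O(\log n)\le\tfrac14n+O(\sqrt\eta\,n).$$

By Lemma 5.1, this cycle cover has weight $2n-d(P)-d(\text{new edges})$, and every cycle cover has weight at most $2n$. So Lemma 2.1 merges its $c$ cycles into one with a total loss of at most $2c$. □

### 5.3 The Complete Algorithm

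Call an edge $e$ *expensive* if $d(e)>1/\eta$.

**Algorithm 2** MAIN ALGORITHM

1. Compute $d$ and the partition $V_1,\dots,V_\ell$.
2. Classify each edge $e$ by the parts containing its tail and head, by whether it is expensive, and, if it is not, by $\lfloor d(e)/\eta\rfloor$. Let $r$ be the number of classes.
3. Choose $K$ so large that each additive error in Theorem 4.4 is at most $\eta^2n/(r\ell)$.
4. Find a fractional tour $x$ minimizing $d\cdot x=\sum_ed(e)x_e$, and round it to a path set $P$ by Theorem 4.4.
5. Remove the expensive edges from $P$. Then remove arbitrary edges while $|P|>\frac34n$.
6. Return the Hamiltonian cycle given by Lemma 5.2.

**Theorem 5.3** *For every fixed $\varepsilon>0$, semimetric max-TSP has a deterministic polynomial-time $(\frac78-\varepsilon)$-approximation algorithm.*

*Proof* The numbers $\ell$ and $r$ are bounded in terms of $\eta$. The errors in Theorem 4.4 are $O(n/K)$ times a factor depending only on $r$. So Step 3 is possible with $K$ bounded in terms of $\eta$, and the algorithm runs in polynomial time. Instances too small for our estimates have size bounded in terms of $\eta$, and we solve them exactly.

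An optimal Hamiltonian cycle is a fractional tour, so Lemma 5.1 gives
$$d\cdot x\le2n-\mathrm{OPT}\le n.$$
Hence the expensive edges have total $x$-value at most $\eta n$, and Step 4 selects at most $\frac78\eta n+\eta^2n$ of them. After Step 5 we therefore have $(\frac34-2\eta)n\le|P|\le\frac34n$.

The edges with tails in $V_i$ form a union of classes of total $x$-value $|V_i|$. So $P$ contains at most $\frac78|V_i|+\eta^2n/\ell$ of them. The same holds for heads, and Lemma 5.2 applies.

In a class of edges that are not expensive, the deficits are at most $1/\eta$ and differ by at most $\eta$. Since $d\ge0$ and $x(E)=n$,
$$d(P)\le\tfrac78(d\cdot x+\eta n)+\frac1\eta\cdot\eta^2n\le\tfrac78(2n-\mathrm{OPT})+2\eta n.$$
The returned cycle thus has weight at least
$$\tfrac74n-\tfrac78(2n-\mathrm{OPT})-O(\sqrt\eta\,n)=\tfrac78\,\mathrm{OPT}-O(\sqrt\eta\,n).$$
Since $\mathrm{OPT}\ge n$, taking $\eta$ to be a sufficiently small multiple of $\varepsilon^2$ completes the proof. □
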